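# Attainable linear correlations between sub-Gaussian random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puccetti's correlation between two random vectors is normalized by an improved Cauchy–Schwarz bound, which given marginal laws may be unable to attain. We determine, up to a universal factor, how far from this bound they can be when the vectors are sub-Gaussian relative to their own invertible covariance matrices, with constants $K_1$ and $K_2$. In every dimension, and for every pair of covariance matrices, the infimum of the maximal attainable correlation has exact order

$$\frac{1}{K_1K_2\sqrt{\log(eK_1)\log(eK_2)}}.$$

No density, symmetry or independence is assumed. Among conditions on the growth of moments of linear projections, nothing weaker than sub-Gaussianity gives a dimension-free bound. For sub-exponential vectors in $\mathbb R^d$ the worst case has order $d^{-1/2}$.

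**MSC:** 62H20 (primary), 60E15, 49Q22.
**Keywords:** attainable correlations, mass transportation, sub-Gaussian vectors, convex order, reverse Cauchy–Schwarz inequality.

## 1 Introduction and motivation

For square integrable random vectors $X$ and $Y$ in $\mathbb R^d$, with invertible covariance matrices $\Sigma_X,\Sigma_Y$ and cross-covariance matrix $\Sigma_{XY}$, Puccetti (2022) extends Pearson's coefficient by

$$\rho(X,Y)=\frac{\operatorname{tr}(\Sigma_{XY})}{\operatorname{tr}\big((\Sigma_X\Sigma_Y)^{1/2}\big)}. \tag{1.1}$$

The normalization comes from the inequality

$$|\operatorname{tr}(\Sigma_{XY})|\le \operatorname{tr}\big((\Sigma_X\Sigma_Y)^{1/2}\big), \tag{1.2}$$

which improves the coordinatewise Cauchy–Schwarz bound and goes back to Dowson and Landau (1982) and Olkin and Pukelsheim (1982).

When the two laws are fixed and their coupling varies, $\rho(X,Y)$ fills an interval $[\rho_{\min},\rho_{\max}]$. Puccetti proves that $\rho_{\min}<0<\rho_{\max}$. The interval is $[-1,1]$ for elliptical laws with a common generator, but his Example 3.1 shows that it can be arbitrarily short. A value of $\rho$ is therefore hard to interpret without an estimate of the endpoints, and computing them is a $d$-dimensional transportation problem.

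This paper asks how small $\rho_{\max}$ can be under a tail condition alone. Equivalently, we ask by what factor complete knowledge of the marginals can improve (1.2).

**Definition 1.1.** A random vector $X$ with invertible covariance matrix is *$K$-sub-Gaussian* if

$$\mathbb E\exp\langle\theta,X-\mathbb EX\rangle\le\exp\big(K^2\,\theta^\top\Sigma_X\theta/2\big),\qquad\theta\in\mathbb R^d.$$

Necessarily $K\ge1$, and the condition is invariant under invertible affine maps. Put

$$\kappa(K)=\frac1{K\sqrt{\log(eK)}}.$$

We prove the following, where $c>0$ is a universal constant.

R1. If $X$ is $K_1$-sub-Gaussian and $Y$ is $K_2$-sub-Gaussian, every correlation of modulus at most $c\,\kappa(K_1)\kappa(K_2)$ is attainable.

R2. For all $d,K_1,K_2$ and all invertible covariance matrices, some such pair has $\rho_{\max}\le\kappa(K_1)\kappa(K_2)$.

R3. If the $L_p$ norms of standardized projections may grow faster than $\sqrt p$ by any unbounded factor, no dimension-free bound holds. If they may grow like $p$, the worst case has order $d^{-1/2}$.

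### Existing lower bounds

The closest earlier result is Talagrand's (1987) sub-Gaussian comparison theorem, in the convex order form that van Handel (2025) obtained using an argument of Liu (2025). When $Y$ is Gaussian, it immediately gives $\rho_{\max}\ge c/K_1$. It does not directly compare two non-Gaussian vectors, because two vectors can both be positively correlated with a third and negatively correlated with each other. A Hermite expansion repairs this, but only gives the order $(K_1K_2)^{-2}$, roughly the square of the truth; see Remark 2.1.

Other approaches need more regular laws. The symmetrized transportation inequality of Fathi (2018) bounds the maximal covariance from below in terms of entropies, and is vacuous for discrete laws. The reverse Gaussian comparisons of Brazitikos (2026) concern sums of log-concave or conditionally log-concave vectors. We know of no earlier sharp bound for two general sub-Gaussian vectors.

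### A martingale approach

We start from the coupling of Hua et al. (2026), in which a Gaussian vector has uniformly log-concave conditional laws given $X$. Revealing this Gaussian along a Brownian motion turns the conditional mean of $X$ into a martingale. We show that, for a time of order $1/\log(eK)$, its diffusion matrix is a scalar of order $1/K$ times a product of two matrices close to the identity. The error bound holds for the first $k$ rows, for every $k$, and this is what accommodates arbitrary covariance matrices. We then drive the martingales of $X$ and $Y$ by adaptively correlated Brownian motions.

Several tools are borrowed. The calculus of the Föllmer drift is standard (Lehec, 2013). Martingale embeddings were used for transportation bounds by Eldan et al. (2020), and controlled correlations between Brownian motions by Bion-Nadal and Talay (2019). The convexity of matrix entropy is due to Lieb (1973); see Chen and Tropp (2014) for its probabilistic use. The new steps are Proposition 2.4 and Lemma 2.5.

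### Summary and some caveats

Section 2 proves R1 and R2, Section 3 proves R3, and Section 4 discusses rank correlation and open problems. The constant $c$ produced by our proof is very small. The results identify the dependence on the parameters and do not replace a numerical evaluation of $\rho_{\max}$ for specific laws.

### Notation and preliminaries

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\preceq$ for the positive semidefinite order, and $P_k$ for the projection on the first $k$ coordinates. A random vector is *isotropic* if it has mean zero and covariance $I$. Throughout, $G$ is standard Gaussian in $\mathbb R^d$.

Take a singular value decomposition $\Sigma_X^{1/2}\Sigma_Y^{1/2}=\gamma\, O_1\Lambda O_2^\top$, scaled so that

$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_1\ge\dots\ge\lambda_d>0,\qquad\operatorname{tr}\Lambda=1.$$

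Then $\gamma$ is the denominator in (1.1). The vectors $\xi=O_1^\top\Sigma_X^{-1/2}(X-\mathbb EX)$ and $\eta=O_2^\top\Sigma_Y^{-1/2}(Y-\mathbb EY)$ are isotropic, and under every coupling

$$\rho(X,Y)=\mathbb E\langle\xi,\Lambda\eta\rangle. \tag{1.3}$$

With $\lambda_{d+1}=0$, we put

$$\|A\|_\Lambda^2=\operatorname{tr}(A^\top\Lambda A)=\sum_{k=1}^d(\lambda_k-\lambda_{k+1})\|P_kA\|_F^2. \tag{1.4}$$

We use three known results.

**F1** (van Handel, 2025, Theorem 1.1). There is a universal $c_0\ge1$ with the following property. If $Z$ is centered and $\mathbb P(|\langle\theta,Z\rangle|>x)\le2e^{-x^2/2}$ for all unit $\theta$ and $x\ge0$, then $\mathbb Eg(Z)\le\mathbb Eg(c_0G)$ for every convex $g$. By Chernoff's bound this applies to $Z=\xi/K$ when $\xi$ is isotropic and $K$-sub-Gaussian.

**F2** (Lieb, 1973, Theorem 3). Let $\psi(y)=y\log y-y+1$. For $A$ positive definite and $H$ symmetric, the function

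$$q(A,H)=\frac{d^2}{dx^2}\Big|_{x=0}\operatorname{tr}\psi(A+xH)=\int_0^\infty\operatorname{tr}\big(H(A+yI)^{-1}H(A+yI)^{-1}\big)\,dy$$

is jointly convex in $(A,H)$.

**F3** (Kearns and Saul, 1998; Berend and Kontorovich, 2013). A Bernoulli variable with mean $1/(1+e^w)$, $w\ge0$, is $K$-sub-Gaussian with $K^2=\sinh(w)/w$, read as $1$ at $w=0$.

## 2 Attainable correlations between sub-Gaussian vectors

**Theorem 2.1.** *There is a universal constant $c>0$ such that the following hold for all $d\ge1$ and $K_1,K_2\ge1$.*

*(a) If $X$ is $K_1$-sub-Gaussian and $Y$ is $K_2$-sub-Gaussian in $\mathbb R^d$, then*

$$\rho_{\max}\ge c\,\kappa(K_1)\kappa(K_2),\qquad\rho_{\min}\le-c\,\kappa(K_1)\kappa(K_2).$$

*(b) For any two positive definite $d\times d$ matrices, there are such vectors $X,Y$, with these covariance matrices, for which*

$$\rho_{\max}\le\kappa(K_1)\kappa(K_2).$$

In Sections 2.1 and 2.2, $\xi$ is isotropic and $K$-sub-Gaussian, and takes finitely many values $x_j$ with probabilities $p_j>0$. We fix

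$$a=\frac1{2c_0K},\qquad s=10^{-4},\qquad T=\frac{s^3}{4\log(3a^{-2})}. \tag{2.1}$$

Note that $a\le1/2$ and $T\le s$.

### 2.1 A Brownian representation

The first lemma combines F1 with Proposition 3.3 of Hua et al. (2026). We include a short version of their argument.

**Lemma 2.2.** *There are $b_j\in\mathbb R$ and $v_j\in\mathbb R^d$ such that the functions*

$$h_j(z)=\frac{e^{b_j+\langle v_j,z\rangle}}{\sum_le^{b_l+\langle v_l,z\rangle}}$$

*satisfy $\mathbb Eh_j(G)=p_j$ and $\mathbb E[Gh_j(G)]=ap_jx_j$.*

*Proof.* These equations say that $(b,v)$ is a critical point of

$$\Phi(b,v)=\mathbb E\log\sum_je^{b_j+\langle v_j,G\rangle}-\sum_jp_j\big(b_j+a\langle v_j,x_j\rangle\big).$$

Since $G$ and $\xi$ are centered, $\Phi$ is unchanged when a common pair is added to all the $(b_j,v_j)$. It is thus enough to find a minimizer on the subspace where $\sum_jp_jb_j=0$ and $\sum_jp_jv_j=0$.

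On this subspace $g(z)=\max_j(b_j+\langle v_j,z\rangle)$ is nonnegative, and it vanishes identically only if $(b,v)=0$. By F1,

$$\mathbb Eg(G)\ge\mathbb Eg(2a\xi)\ge2a\sum_jp_j\langle v_j,x_j\rangle.$$

Hence $\Phi\ge\frac12\mathbb Eg(G)$. This lower bound is continuous and positively homogeneous in $(b,v)$, and positive away from the origin. So $\Phi$ is coercive on the subspace and has a minimizer. □

Let $B$ be a standard Brownian motion with filtration $(\mathcal F_t)$, and put $h_j(t,z)=\mathbb Eh_j(z+\sqrt{1-t}\,G)$. These functions sum to one and solve $(\partial_t+\frac12\Delta)h_j=0$. Every spatial derivative of $h_j(t,\cdot)$ is bounded by a constant times $h_j(t,\cdot)$, because this holds at $t=1$ and is preserved by convolution. These bounds justify the uses of Itô's formula below.

Draw an index $J$ with $\mathbb P(J=j\mid\mathcal F_1)=h_j(B_1)$ and realize $\xi=x_J$. Then $\mathbb P(J=j\mid\mathcal F_t)=h_j(t,B_t)$. Define

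$$f(t,z)=\sum_jx_jh_j(t,z),\qquad\Gamma(t,z)=\sum_jx_j\nabla h_j(t,z)^\top.$$

The martingale $f(t,B_t)=\mathbb E[\xi\mid\mathcal F_t]$ starts at zero and has differential $\Gamma(t,B_t)\,dB_t$.

**Lemma 2.3.** *The random vector $Z=a^{-1}\nabla\log h_J(s,B_s)$ satisfies:*

*(i) $\Gamma(t,B_t)=a\,\mathbb E[\xi Z^\top\mid\mathcal F_t]$ for $0\le t\le s$;*

*(ii) $\mathbb E[ZZ^\top\mid\mathcal F_s]\preceq2a^{-2}I$;*

*(iii) $\mathbb E(Z-\xi)(Z-\xi)^\top=\mathbb EZZ^\top-I\preceq2sI$.*

*Proof.* Statement (i) is immediate at $t=s$, and both sides are martingales.

Put $u_t=\nabla\log h_J(t,B_t)$ and $D_t=-\nabla^2\log h_J(t,B_t)$. Gaussian integration by parts and Lemma 2.2 give $\nabla h_j(0,0)=ap_jx_j$. Thus $u_0=a\xi$ and $\Gamma(0,0)=aI$.

Each $h_j$ is log-concave, and by Prékopa's theorem so is its Gaussian convolution $h_j(t,\cdot)$. Also, $\log h_j(t,z)+|z|^2/(2(1-t))$ is the logarithm of a Laplace transform, hence convex. Therefore

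$$0\preceq D_t\preceq(1-t)^{-1}I. \tag{2.2}$$

Since $\sum_jh_j=1$,

$$\mathbb E[u_tu_t^\top-D_t\mid\mathcal F_t]=\sum_j\nabla^2h_j(t,B_t)=0. \tag{2.3}$$

Equations (2.2) and (2.3) give (ii).

Let $V(t)=\mathbb Eu_tu_t^\top$, so that $\theta^\top V(t)\theta=\sum_j\mathbb E\big[((\partial_\theta h_j)^2/h_j)(t,B_t)\big]$. Direct differentiation gives

$$\Big(\partial_t+\frac12\Delta\Big)\frac{(\partial_\theta h_j)^2}{h_j}=h_j\,\big|(\nabla^2\log h_j)\theta\big|^2.$$

By Itô's formula, (2.2) and (2.3),

$$V'(t)=\mathbb ED_t^2\preceq\frac{\mathbb ED_t}{1-t}=\frac{V(t)}{1-t}.$$

Hence $(1-s)V(s)\preceq V(0)=a^2I$, and $\mathbb EZZ^\top\preceq(1+2s)I$. Finally, (i) at $t=0$ gives $\mathbb E\xi Z^\top=I$, which yields the equality in (iii). □

### 2.2 Factorization of the diffusion matrix

**Proposition 2.4.** *For every $t\in[0,T]$ there are random matrices $L$ and $M$, both functions of $B_t$, such that $\Gamma(t,B_t)=aML^\top$ and*

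$$\mathbb E\|P_k(L-I)\|_F^2\le\frac k{400},\qquad\mathbb E\|P_k(M-I)\|_F^2\le\frac k{400},\qquad k=1,\dots,d.$$

*Proof.* For $0\le t\le s$ let

$$R_t=\mathbb E[ZZ^\top\mid\mathcal F_t]+sI.$$

Its terminal value is $R_s=a^{-2}\sum_j(\nabla h_j\nabla h_j^\top/h_j)(s,B_s)+sI$. So $R_t=R(t,B_t)$, where $R$ solves the backward heat equation and has bounded derivatives. Lemma 2.3 gives

$$sI\preceq R_t\preceq3a^{-2}I,\qquad I\preceq R_0\preceq(1+3s)I. \tag{2.4}$$

*Step 1: entropy.* Let $R^{(k)}$ be the leading $k\times k$ block of $R$, and let $e(t)=\mathbb E\operatorname{tr}\psi(R_t^{(k)})$. By Itô's formula,

$$e'(t)=\frac12\sum_{i=1}^d\mathbb E\,q\big(R^{(k)}(t,B_t),\partial_iR^{(k)}(t,B_t)\big).$$

Both arguments of $q$ are martingales. By F2 and Jensen's inequality, $e'$ is nondecreasing, so $e$ is convex.

Since $\psi(y)\le(y-1)^2/2$ for $y\ge1$, (2.4) gives $e(0)\le\frac92s^2k$. Using $\mathbb ER_s=R_0$, it also gives

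$$e(s)\le\log(3a^{-2})\operatorname{tr}R_0^{(k)}-\operatorname{tr}R_0^{(k)}+k\le2k\log(3a^{-2}).$$

By convexity and the choice of $T$,

$$e(t)\le e(0)+\frac ts\,e(s)\le5s^2k,\qquad0\le t\le T. \tag{2.5}$$

*Step 2: the factor $L$.* Fix $t\le T$ and let $R_t=LL^\top$ be the Cholesky factorization, with $L$ lower triangular and $L_{ii}>0$. Put $\omega(y)=y-1-\log y$. For $y\ge s$ we have $\omega(y)\le\psi(y)/s$, because both sides vanish to first order at $1$ and $\omega''\le\psi''/s$ on $[s,\infty)$.

The leading block of $L$ is the Cholesky factor of $R_t^{(k)}$. Computing the trace and determinant, and using $x^2-1-2\log x\ge(x-1)^2$, we obtain

$$\operatorname{tr}\omega(R_t^{(k)})=\sum_{j<i\le k}L_{ij}^2+\sum_{i\le k}\big(L_{ii}^2-1-2\log L_{ii}\big)\ge\|P_k(L-I)\|_F^2.$$

Therefore (2.5) gives $\mathbb E\|P_k(L-I)\|_F^2\le5sk$.

*Step 3: the factor $M$.* Set $M=\mathbb E[\xi Z^\top\mid\mathcal F_t]L^{-\top}$. Then $\Gamma(t,B_t)=aML^\top$ by Lemma 2.3(i). Since $\mathbb E[ZZ^\top\mid\mathcal F_t]=LL^\top-sI$,

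$$M-I=(L-I)-sL^{-\top}+\mathbb E\big[(\xi-Z)(L^{-1}Z)^\top\mid\mathcal F_t\big]. \tag{2.6}$$

By (2.4), $\|sL^{-\top}\|_{\rm op}^2\le s$. The conditional second moment matrix of $L^{-1}Z$ is at most $I$. By conditional Cauchy–Schwarz, the $i$-th row of the last term in (2.6) therefore has squared norm at most $\mathbb E[(\xi_i-Z_i)^2\mid\mathcal F_t]$. The expectation of this is at most $2s$, by Lemma 2.3(iii). Minkowski's inequality gives

$$\mathbb E\|P_k(M-I)\|_F^2\le(\sqrt5+1+\sqrt2)^2sk\le25sk=\frac k{400}.\qquad\square$$

### 2.3 A matrix inequality

Proposition 2.4 controls the factors only on average, and they may have some very large or very small singular values. The next lemma shows that this does no harm.

**Lemma 2.5.** *For arbitrary $d\times d$ matrices $L_1,L_2,M_1,M_2$, put $\alpha_i=\|L_i-I\|_\Lambda$ and $\beta_i=\|M_i-I\|_\Lambda$. Then*

$$\|L_1M_1^\top\Lambda M_2L_2^\top\|_*\ge\frac13-\alpha_1^2-\alpha_2^2-\frac23(\beta_1+\beta_2+\beta_1\beta_2).$$

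*Proof.* Let $N=M_1^\top\Lambda M_2$. Expanding each $M_i$ around $I$, and using $\|A^\top\Lambda C\|_*\le\|A\|_\Lambda\|C\|_\Lambda$ and $\|I\|_\Lambda=1$, we find

$$\|N-\Lambda\|_*\le\beta_1+\beta_2+\beta_1\beta_2. \tag{2.7}$$

Define

$$C_i=L_i\big(L_i^\top L_i+\tfrac16I\big)^{-1},\qquad\Pi_i=L_i^\top C_i.$$

The singular value decomposition of $L_i$ shows that $\|C_i\|_{\rm op}^2\le3/2$, that $\Pi_i$ is symmetric with $0\preceq\Pi_i\preceq I$, and that

$$v^\top(I-\Pi_i)v=\min_{w\in\mathbb R^d}\Big\{|v-L_i^\top w|^2+\tfrac16|w|^2\Big\}.$$

Take both $v$ and $w$ to be the $k$-th basis vector, multiply by $\lambda_k$ and sum. This gives

$$\varepsilon_i:=\operatorname{tr}\big(\Lambda(I-\Pi_i)\big)\le\alpha_i^2+\tfrac16.$$

Moreover $\|I-\Pi_i\|_\Lambda^2\le\varepsilon_i$, because $(I-\Pi_i)^2\preceq I-\Pi_i$. Consequently

$$\operatorname{tr}(\Pi_1\Lambda\Pi_2)\ge1-\varepsilon_1-\varepsilon_2-\sqrt{\varepsilon_1\varepsilon_2}\ge\frac12-\frac32(\alpha_1^2+\alpha_2^2). \tag{2.8}$$

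Finally,

$$\frac32\|L_1NL_2^\top\|_*\ge\operatorname{tr}(C_1^\top L_1NL_2^\top C_2)=\operatorname{tr}(\Pi_1N\Pi_2)\ge\operatorname{tr}(\Pi_1\Lambda\Pi_2)-\|N-\Lambda\|_*.$$

Inserting (2.7) and (2.8) proves the lemma. □

### 2.4 Proof of Theorem 2.1

*(a)* We use (1.3), and first assume that $\xi$ and $\eta$ are finitely supported. Apply Sections 2.1 and 2.2 to each of them, and mark the resulting objects by $i=1,2$.

For $r\in[0,1]$ and $z_1,z_2\in\mathbb R^d$, let

$$A(r,z_1,z_2)=\Gamma_1(T_1r,z_1)^\top\Lambda\,\Gamma_2(T_2r,z_2).$$

Fix $\delta>0$ and put

$$O=A^\top(AA^\top+\delta^2I)^{-1/2},\qquad Q=\delta\,(A^\top A+\delta^2I)^{-1/2}.$$

These functions are bounded and Lipschitz. By the singular value decomposition of $A$,

$$OO^\top+QQ^\top=I,\qquad\operatorname{tr}(AO)\ge\|A\|_*-d\delta. \tag{2.9}$$

Let $W,\widetilde W$ be independent standard Brownian motions. The system

$$dU^1_r=\sqrt{T_1}\,dW_r,\qquad dU_r^2=\sqrt{T_2}\,\big(O\,dW_r+Q\,d\widetilde W_r\big),\qquad U^1_0=U^2_0=0,$$

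with coefficients evaluated at $(r,U_r^1,U_r^2)$, has a strong solution. By (2.9) and Lévy's characterization, $(U^i_r)_r$ has the law of $(B_{T_ir})_r$.

Proposition 2.4 therefore applies to each $\Gamma_i(T_ir,U^i_r)$ and gives $A=a_1a_2L_1M_1^\top\Lambda M_2L_2^\top$. By (1.4) and $\sum_kk(\lambda_k-\lambda_{k+1})=1$, we have $\mathbb E\alpha_i^2\le1/400$ and $\mathbb E\beta_i^2\le1/400$. Whatever the dependence between $U^1$ and $U^2$, Lemma 2.5 and Cauchy–Schwarz yield

$$\mathbb E\|A(r,U^1_r,U^2_r)\|_*\ge a_1a_2\Big(\frac13-\frac1{200}-\frac23\Big(\frac1{10}+\frac1{400}\Big)\Big)\ge\frac{a_1a_2}4. \tag{2.10}$$

Given $(U^1,U^2)$, draw $\xi$ and $\eta$ independently, assigning to their atoms the probabilities $h_{1,j}(T_1,U^1_1)$ and $h_{2,j}(T_2,U_1^2)$. By Lemma 2.2 they have the prescribed marginal laws. Their conditional means are $f_i(T_i,U^i_1)=\int_0^1\Gamma_i(T_ir,U^i_r)\,dU^i_r$. The Itô isometry, (2.9) and (2.10) give

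$$\mathbb E\langle\xi,\Lambda\eta\rangle=\sqrt{T_1T_2}\int_0^1\mathbb E\operatorname{tr}(AO)\,dr\ge\sqrt{T_1T_2}\,\Big(\frac{a_1a_2}4-d\delta\Big).$$

Let $\delta\to0$. Since $\log(3a_i^{-2})\le\log(12c_0^2)\log(eK_i)$, the bound on $\rho_{\max}$ follows from (2.1), with

$$c=\frac{s^3}{64\,c_0^2\log(12c_0^2)}.$$

For general $\xi$, take finite $\sigma$-fields $\mathcal G_n$ increasing to $\sigma(\xi)$. The covariance matrix $\Sigma_n$ of $\mathbb E[\xi\mid\mathcal G_n]$ tends to $I$. For large $n$, the vectors $\Sigma_n^{-1/2}\mathbb E[\xi\mid\mathcal G_n]$ are isotropic and finitely supported, and they converge to $\xi$ in $L_2$. By Jensen's inequality they are sub-Gaussian with constants $K_1\|\Sigma_n^{-1/2}\|_{\rm op}\to K_1$. Approximate $\eta$ in the same way. By gluing couplings, the supremum of (1.3) is continuous under $L_2$ approximation of the marginals, so the bound passes to the limit. Replacing $Y$ by $-Y$ gives the bound on $\rho_{\min}$.

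*(b)* Choose $w_i\ge0$ with $\sinh(w_i)/w_i=K_i^2$, and let $\pi_i=1/(1+e^{w_i})$. From $\sinh w\le w\cosh w$ we get $K_i^2\le e^{w_i}/(1+w_i)$, and in particular $\log(eK_i)\le1+w_i$. Thus $e^{-w_i/2}\le\kappa(K_i)$.

Let $\zeta$ and $\widetilde\zeta$ have independent Bernoulli components with means $\pi_1$ and $\pi_2$ respectively. Set

$$\xi_k=\frac{\zeta_k-\pi_1}{\sqrt{\pi_1(1-\pi_1)}},\qquad\eta_k=\frac{\pi_2-\widetilde\zeta_k}{\sqrt{\pi_2(1-\pi_2)}}.$$

These vectors are isotropic and, by F3, sub-Gaussian with constants $K_1$ and $K_2$. Under any coupling $\zeta_k\widetilde\zeta_k\ge0$, so

$$\mathbb E\xi_k\eta_k\le\sqrt{\frac{\pi_1\pi_2}{(1-\pi_1)(1-\pi_2)}}=e^{-(w_1+w_2)/2}\le\kappa(K_1)\kappa(K_2).$$

For prescribed $\Sigma_X,\Sigma_Y$, take $X=\Sigma_X^{1/2}O_1\xi$ and $Y=\Sigma_Y^{1/2}O_2\eta$, and apply (1.3). □

**Remark 2.1.** A weaker dimension-free bound needs only Lemma 2.2. The vector $f_i(1,G)$ has first Hermite component $a_iG$ and covariance at most $I$. Coupling $\xi$ and $\eta$ through two standard Gaussian vectors with cross-covariance $tI$, $0\le t\le1$, therefore gives $\rho\ge a_1a_2t-t^2$. The best $t$ yields $(a_1a_2)^2/4$. The rest of the proof is what brings this to the exact order.

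The theorem also controls the whole cross-covariance matrix.

**Corollary 2.6** (Attainable cross-covariances)**.** *Let $X$ be $K_1$-sub-Gaussian and $Y$ be $K_2$-sub-Gaussian, and put $\varepsilon=c\,\kappa(K_1)\kappa(K_2)$. For every $d\times d$ matrix $C$ with $\|C\|_{\rm op}\le\varepsilon$, some coupling of $X$ and $Y$ satisfies*

$$\Sigma_{XY}=\Sigma_X^{1/2}C\,\Sigma_Y^{1/2}.$$

*In particular, all $d$ canonical correlations can be prescribed freely in $[0,\varepsilon]$.*

*Proof.* We may assume that $X$ and $Y$ are isotropic. The set of attainable matrices $\mathbb EXY^\top$ is convex. It is compact because the couplings form a weakly compact set with uniformly integrable second moments. For invertible $H$, Theorem 2.1(a) applied to $X$ and $HY$ shows that the support function of this set at $H$ is at least $\varepsilon\|H\|_*$. By continuity the same holds for all $H$. Since $\|\cdot\|_*$ is the support function of the operator norm unit ball, the claim follows. □

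The laws in Theorem 2.1(b) are skewed, and only one endpoint of the range need be small. In higher dimensions both endpoints can be nearly as small, even for symmetric laws.

**Example 2.1.** Let $d=K^4$, where $n=K^2$ is an integer, and view vectors as $n\times n$ arrays. Let $X$ vanish outside a uniformly chosen row, which is filled with independent symmetric entries $\pm\sqrt n$. Define $Y$ in the same way with a column. Both vectors are isotropic and, by $\cosh x\le e^{x^2/2}$, $K$-sub-Gaussian. A row and a column meet in one cell, so $|\langle X,Y\rangle|=n$. Hence $|\rho(X,Y)|\le K^{-2}$ under every coupling.

## 3 Attainable correlations under heavier tails

Let $m:[2,\infty)\to(0,\infty)$ be nondecreasing, with $m(p)\ge\sqrt p$. Let $\mathcal P_d(m)$ be the class of random vectors in $\mathbb R^d$ with invertible covariance matrix such that

$$\big(\mathbb E|\langle\theta,X-\mathbb EX\rangle|^p\big)^{1/p}\le m(p)\,(\theta^\top\Sigma_X\theta)^{1/2},\qquad\theta\in\mathbb R^d,\ p\ge2.$$

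Write $r_d(m)$ for the infimum of $\rho_{\max}$ over $X,Y\in\mathcal P_d(m)$.

**Theorem 3.1.** *For every such function $m$:*

*(a) $\inf_dr_d(m)>0$ if and only if $\sup_pm(p)/\sqrt p<\infty$.*

*(b) $r_d(m)\ge1/(4m(4)^4\sqrt d)$ for all $d$.*

*(c) If $m(p)\ge p$ for all $p$, then $r_d(m)\le4/\sqrt d$ for all $d$.*

*Proof.* *(a)* If $m(p)\le C\sqrt p$, all vectors in $\mathcal P_d(m)$ are sub-Gaussian with a constant depending only on $C$ (Vershynin, 2018, Proposition 2.5.2). Theorem 2.1(a) then applies.

Otherwise, choose $p$ with $m(p)^2/p$ large, and put $d=\lfloor m(p)^2\rfloor$ and $k=2\lceil p/2\rceil$. The ratio $k/d$ can be made arbitrarily small. We use the classical Gilbert–Varshamov construction. Let $S=\sum_{i<k}\binom di\le(ed/k)^k$, and choose $n$ with $S<2^n\le2S$. Pick $w_1,\dots,w_d\in\mathbb F_2^n$ successively, each different from every sum of fewer than $k$ of its predecessors. Any $k$ of them are linearly independent.

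For $\zeta$ uniform on $\mathbb F_2^n$, the signs $X_i=(-1)^{\langle w_i,\zeta\rangle}$ are then symmetric and $k$-wise independent. In particular $X$ is isotropic. Let $|\theta|=1$. For $2\le l\le k$ and $j=\lceil l/2\rceil$, the moment of order $2j$ is that of a sum of independent signs, so

$$\|\langle\theta,X\rangle\|_{L_l}\le((2j-1)!!)^{1/(2j)}\le\sqrt j\le m(l).$$

For $l>k$ we have $|\langle\theta,X\rangle|\le\sqrt d\le m(p)\le m(l)$. Thus $X\in\mathcal P_d(m)$. The displayed estimate holds for $G$ at every $l\ge2$, so $G\in\mathcal P_d(m)$ too.

The vector $X$ takes at most $2^n$ values, all of norm $\sqrt d$. Under any coupling,

$$\rho(X,G)\le\frac1d\,\mathbb E\max_{x\in\operatorname{supp}X}\langle x,G\rangle\le\sqrt{\frac{2\log2+2k\log(ed/k)}d}.$$

This tends to zero with $k/d$.

*(b)* Take $\xi,\eta$ in (1.3) independent, and put $S=\langle\xi,\Lambda\eta\rangle$. Then $\sigma^2:=\mathbb ES^2=\sum_k\lambda_k^2\ge1/d$. Conditioning on $\eta$ and using Minkowski's inequality,

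$$\mathbb ES^4\le m(4)^4\,\mathbb E|\Lambda\eta|^4\le m(4)^8\sigma^4.$$

Hölder's inequality gives $\mathbb E|S|\ge\sigma^3/(\mathbb ES^4)^{1/2}\ge\sigma/m(4)^4$. With $\chi=\operatorname{sign}S$, the function

$$1+\tfrac14\big(\chi-\mathbb E[\chi\mid\xi]-\mathbb E[\chi\mid\eta]+\mathbb E\chi\big)$$

is nonnegative and has conditional mean one given either vector. It is therefore the density of a coupling with respect to the product law. Since $\mathbb E[S\mid\xi]=\mathbb E[S\mid\eta]=0$, this coupling has correlation $\mathbb E|S|/4$.

*(c)* Let $n$ be the largest integer with $\binom n2\le d$. Let the components of $X$ be the products $\epsilon_i\epsilon_j$, $i<j\le n$, of independent symmetric signs, followed by $d-\binom n2<n$ further independent symmetric signs. Then $X$ is isotropic. Its projections are polynomials of degree at most two in independent signs, so their $L_p$ norms are at most $p-1$ times their $L_2$ norms (Bonami, 1970). Hence $X\in\mathcal P_d(m)$.

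Let $Y$ have the law of $-X$. Any two sign vectors satisfy

$$\sum_{i<j}\epsilon_i\epsilon_j\widetilde\epsilon_i\widetilde\epsilon_j=\frac{\langle\epsilon,\widetilde\epsilon\rangle^2-n}2\ge-\frac n2.$$

So $\langle X,Y\rangle\le3n/2$ under every coupling. Since $n\le1+\sqrt{2d}$, we get $\rho_{\max}\le3n/(2d)\le4/\sqrt d$. □

## 4 Final discussion and further extensions

For sub-Gaussian vectors, the worst case in any dimension is within a universal factor of the worst case on the line. Knowing the marginals can improve (1.2) by a factor of order at most $K_1K_2\sqrt{\log(eK_1)\log(eK_2)}$, and this order occurs for the upper endpoint. Under the weaker moment conditions of Section 3, the dimension alone can make the range collapse.

### Rank correlation

Puccetti (2022, Section 4) notes that the maximal rank correlation can also be smaller than one. At the population level, this is (1.1) for vectors with uniform components. Uniform components do not bound the sub-Gaussian constant, and $\rho_{\max}$ can then be of order $1/d$.

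Let $d=2^n-1$, let $\zeta$ be uniform on $\mathbb F_2^n$, and let $V$ be independent of $\zeta$ and uniform on $[0,1]$. The components $X_w=V(-1)^{\langle w,\zeta\rangle}$, $w\ne0$, are uncorrelated and uniform on $[-1,1]$. Let $Y$ have the law of $-X$, with scale variable $\widetilde V$. The sum of the nontrivial characters of $\mathbb F_2^n$ is at least $-1$, so $\langle X,Y\rangle\le V\widetilde V$. Hence $\rho_{\max}\le1/d$.

This order is optimal for uncorrelated uniform components. After standardization one has $|\langle\xi,\eta\rangle|\le3d$. The density $1+\langle x,y\rangle/(3d)$ with respect to the product law then defines a coupling with correlation $1/(3d)$.

### Open problems

We have not determined the best constant in Theorem 2.1(a), nor whether the exact infimum for fixed $K_1,K_2$ is already reached at $d=1$. For $m(p)=p^{1/\alpha}$, the quantity $r_d(m)$ has order $d^{-1/2}$ when $0<\alpha\le1$ and order $1$ when $\alpha=2$. Its rate of decay for $1<\alpha<2$ remains open.
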